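# Markov chain convergence: the limits of path bounds on countable state spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996) showed that convergence bounds obtained by choosing one path between each pair of states remain valid for irreducible reversible chains on countably infinite state spaces, provided the paths are *unfolding*. We determine how much of the spectral gap $\lambda$ of such a chain these bounds can detect in the worst case.

There are two main results. The first is a sharp threshold. If the transition graph has uniform exponential growth rate $b<\infty$, and $\lambda>(\sqrt b-1)^2/(b+1)$, then there are unfolding paths of finite congestion. For every $b>1$ we construct a chain whose gap equals this threshold, and for which every choice of one path per pair has infinite congestion.

The second is a sharp exponent. For chains on $\mathbf Z^d$ with bounded steps, Rosenthal's bound can always certify a gap of order $\lambda^{d+2}$, and weighting the edges improves this to $\lambda^{1+d/2}$. For $d\ge2$ we construct nearest-neighbour Metropolis chains for which neither exponent can be improved with one path per pair, whether or not the paths are unfolding.

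## 1. Introduction.

A standard way to bound the convergence rate of a finite reversible Markov chain is to join each pair of states by a path, and to check that no edge is overloaded (Jerrum and Sinclair, 1989; Diaconis and Stroock, 1991; Sinclair, 1992). Rosenthal (1996, Theorem 4) extended this method to countably infinite chains, and applied it to Metropolis chains on one- and two-dimensional lattices. Continuous versions appear in the same paper and in Yuen (2000). These theorems assume that good paths have been found. Here we ask when good paths exist, and how good they can be.

For finite chains there are several converse results. Sinclair (1992) showed that *random* paths can achieve congestion of the order of the worst-case mixing time. He also showed, using the complete bipartite graph $K_{2,N-2}$, that single paths can do far worse. Kahale (1997) proved that random paths with optimal edge weights recover the gap of an $N$-state chain to within a factor $O(\log^2N)$. Guruswami (2016) obtained a converse for single paths for a class of finite chains.

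These bounds give no information for an infinite chain of bounded degree, since both $N$ and the worst-case mixing time are infinite. The rounding theorem of Dinitz, Garg, and Goemans (1999) does not help either. It bounds congestion when no demand exceeds the smallest edge capacity, and on an infinite chain the capacities have infimum zero.

We show that for single paths the role of $N$ is taken by the volume growth of the transition graph. Theorem 6 gives the exact size of gap needed, at each growth rate, to guarantee paths of finite congestion. In particular, on graphs of uniformly subexponential growth, Rosenthal's method detects every positive gap. Theorem 8 shows that for bounded steps on $\mathbf Z^d$, $d\geq 2$, the best congestion has worst-case order exactly $\lambda^{-1-d/2}$. In both theorems the upper bounds use unfolding paths, while the lower bounds apply to arbitrary single paths and arbitrary edge weights. Thus removing the unfolding hypothesis changes neither the threshold nor the exponent.

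Section 2 collects notation and basic facts, and Section 3 develops the construction of paths. The threshold is treated in Section 4, and lattices in Section 5. The two examples which give the lower bounds are in Section 6.

## 2. Preliminary facts about paths.

Throughout, $P$ is an irreducible Markov chain on a countably infinite set $\mathcal X$, reversible with respect to a probability distribution $\pi$. An *edge* is an ordered pair $e=(u,v)$ with $u\ne v$ and $P(u,v)>0$, and $Q(e)=\pi(u)P(u,v)$. For real $f\in L^2(\pi)$, put

$$\mathcal E(f)=\frac12\sum_{(u,v)}Q(u,v)\,(f(u)-f(v))^2 .$$

The *spectral gap* $\lambda$ is the infimum of $\mathcal E(f)/\mathrm{Var}_\pi(f)$ over non-constant $f$; bounded $f$ suffice. The *relaxation time* is $\tau=1/\lambda$. Testing with indicators of states of small probability shows that $\tau\ge1$. If $\lambda>0$ and $f$ vanishes on a set $D$, then by Cauchy-Schwarz,

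$$\pi(D)\,\pi(f^2)\;\le\;\mathrm{Var}_\pi(f)\;\le\;\tau\,\mathcal E(f). \tag{1}$$

For a non-negative function $\ell$ on edges and a path $\gamma$, write $\ell(\gamma)=\sum_{e\in\gamma}\ell(e)$ and $\|\ell\|^2=\sum_eQ(e)\ell(e)^2$. Also write $|\gamma|_Q=\sum_{e\in\gamma}Q(e)^{-1}$. Paths do not repeat edges. Whenever we join paths end to end we erase loops, which can only decrease $\ell(\gamma)$.

A *collection of paths* consists of one non-random path $\gamma_{xy}$ from $x$ to $y$ for each $x\neq y$. Its congestion, and its congestion with positive edge weights $w$, are

$$\eta=\sup_e\frac1{Q(e)}\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y),\qquad K_w=\sup_e\frac1{Q(e)w(e)}\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y)\,w(\gamma_{xy}).$$

The choice $w=1$ gives Sinclair's quantity $K$, and $w=1/Q$ gives the quantity $\kappa$ of Diaconis and Stroock. General weights were studied by Kahale (1997). We set $\Lambda=\inf_wK_w$.

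A collection is *unfolding* if there are finite sets $\mathcal X_n$ increasing to $\mathcal X$ such that $\gamma_{xy}$ stays in $\mathcal X_n$ whenever $x,y\in\mathcal X_n$. If $P(x,x)\ge a>0$ for all $x$, then for unfolding paths Rosenthal's theorem gives

$$\|\mu_0P^k-\pi\|_{\rm var}\le\tfrac12\|\mu_0-\pi\|_{L^2(1/\pi)}\max(1-2a,\,1-g)^k,\qquad g=\max\Big(\frac1{8\eta^2},\frac1K,\frac1\kappa\Big). \tag{2}$$

The same inequality holds with $\lambda$ in place of $g$, and we call $g$ the gap *certified* by (2).

The next fact is a form of the Schur test; compare Kahale (1997).

**Proposition 1.** *For any collection of paths, $\Lambda$ is the least $A\in[0,\infty]$ such that*

$$\sum_{x\ne y}\pi(x)\pi(y)\,\ell(\gamma_{xy})^2\le A\,\|\ell\|^2\qquad\text{for all }\ell\ge0. \tag{3}$$

*Consequently $\eta\le\Lambda$ and $\tau\le\Lambda$.*

**Proof.** By Cauchy-Schwarz, $\ell(\gamma)^2\le w(\gamma)\sum_{e\in\gamma}\ell(e)^2/w(e)$. Summing gives (3) with $A=K_w$.

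Conversely, suppose (3) holds with $A<\infty$. Then

$$(M\ell)(e)=Q(e)^{-1}\sum_{\gamma_{xy}\ni e}\pi(x)\pi(y)\,\ell(\gamma_{xy})$$

defines a positivity-preserving self-adjoint operator on $L^2(Q)$. Its quadratic form is the left side of (3), so its norm is at most $A$. For $A'>A$, the function $w=\sum_{n\ge0}(M/A')^n\mathbf 1$ is finite and positive, and $Mw\le A'w$. This says that $K_w\le A'$.

For the last statement, take $\ell$ to be the indicator of an edge, and then take $\ell(u,v)=|f(u)-f(v)|$. ∎

Thus weights allow us to certify a gap of $1/\Lambda$. The two classical choices of weights, however, are of no use for the chains considered here.

**Proposition 2.** *If each state has finitely many neighbours, then $K=\kappa=\infty$ for every collection of paths.*

**Proof.** Fix a state $o$. The first edge of $\gamma_{xo}$ has $Q(e)\le\pi(x)$. So $K$ is at least $\pi(o)$ times the distance from $x$ to $o$, and these distances are unbounded.

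The last edge of $\gamma_{oy}$ has $Q(e)\le\pi(y)$, so $\pi(o)\pi(y)|\gamma_{oy}|_Q\ge\pi(o)$. Infinitely many of the paths $\gamma_{oy}$ share a first edge, so $\kappa=\infty$. ∎

This confirms the suggestion, made in Section 5.1 of Rosenthal (1996), that $\kappa$ is always infinite for the geometric birth-death chain.

## 3. Constructions of paths.

We shall first construct random paths, and then select one value of each. The selection uses the following result of Marcus, Spielman, and Srivastava (2015, Theorem 1.4), from their solution of the Kadison-Singer problem.

> If $v_1,\dots,v_m$ are independent, finitely supported random vectors in $\mathbf C^N$, with $\sum_i\mathbf E\,v_iv_i^*=I$ and $\mathbf E\|v_i\|^2\le\delta$ for all $i$, then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\delta)^2$ with positive probability.

It is enough to assume $\sum_i\mathbf E\,v_iv_i^*\preceq I$, since the difference can be filled by non-random vectors of squared norm at most $\delta$.

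**Proposition 3.** *For $x\ne y$, let $\gamma_{xy}$ be a random path from $x$ to $y$ with finitely many possible values. Suppose that, for all $\ell\ge0$ and all $x\neq y$ respectively,*

$$\sum_{x\ne y}\pi(x)\pi(y)\,\mathbf E\,\ell(\gamma_{xy})^2\le A\|\ell\|^2,\qquad \pi(x)\pi(y)\,\mathbf E|\gamma_{xy}|_Q\le R .$$

*Then we can select one possible value of each $\gamma_{xy}$ so that the resulting collection has $\Lambda\le(\sqrt A+\sqrt R)^2$.*

**Proof.** Take the paths to be independent, and define vectors indexed by edges by

$$v_{xy}(e)=\big(\pi(x)\pi(y)/Q(e)\big)^{1/2}\,\mathbf 1(e\in\gamma_{xy}).$$

For any finite set $F$ of pairs, these vectors involve only finitely many coordinates. The hypotheses give $\sum_F\mathbf E\,v_{xy}v_{xy}^*\preceq AI$ and $\mathbf E\|v_{xy}\|^2\le R$. Applying the quoted theorem to the vectors $v_{xy}/\sqrt A$, we obtain a selection with

$$\sum_{(x,y)\in F}\pi(x)\pi(y)\,\ell(\gamma_{xy})^2\le(\sqrt A+\sqrt R)^2\,\|\ell\|^2\qquad\text{for all }\ell\ge0 .$$

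The space of all selections is a product of finite sets, and so is compact. The selections satisfying this inequality form a non-empty closed subset, which decreases as $F$ increases. Hence one selection works for every $F$, and Proposition 1 applies. ∎

**Corollary 4.** *Fix a state $o$. For each $x$, let $\omega_x$ be a random path from $x$ to $o$. Suppose there are finite sets $\mathcal X_n$ increasing to $\mathcal X$ such that $\omega_x$ stays in $\mathcal X_n$ whenever $x\in\mathcal X_n$. Suppose also that, for all $\ell\geq0$ and all $x,y$ respectively,*

$$\sum_x\pi(x)\,\mathbf E\,\ell(\omega_x)^2\le A\|\ell\|^2,\qquad\pi(x)\pi(y)\,\mathbf E|\omega_x|_Q\le R .$$

*Then there is an unfolding collection of paths with $\Lambda\le8A+4R$.*

**Proof.** Let $\gamma_{xy}$ be $\omega_x$ followed by the reversal of $\omega_y$. It has finitely many possible values, all lying in $\mathcal X_n$ when $x,y\in\mathcal X_n$. Since $Q$ is symmetric, Proposition 3 applies with constants $4A$ and $2R$. ∎

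It remains to produce random paths. Define

$$\lambda_*(b)=\frac{(\sqrt b-1)^2}{b+1}=1-\frac{2\sqrt b}{1+b},\qquad b\ge1 .$$

The next lemma converts a drift function into an acyclic flow, and then follows that flow in the usual way (see Lyons and Peres, 2016, Chapter 3). The flow is chosen so that it grows by a factor of at least $b$ at each state it passes through.

**Lemma 5.** *Let $D\subset\mathcal X$ be finite and non-empty, and let $b\ge1$ and $\epsilon>0$. Suppose that*

$$(\lambda_*(b)+2\epsilon)\,\pi(f^2)\le\mathcal E(f)$$

*for every $f\in L^2(\pi)$ vanishing on $D$. Then there is a function $V\ge0$, vanishing exactly on $D$, with each set $\{V\le n\}$ finite. There are also random paths $\omega_x$ from $x$ to $D$, along which $V$ strictly decreases, such that for all $\ell\ge0$ and all edges $e$,*

$$\sum_x\pi(x)\,\mathbf E\,\ell(\omega_x)^2\le\frac2\epsilon\,\|\ell\|^2, \tag{4}$$

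$$\sum_x\pi(x)\sum_{n\ge0}b^n\,\mathbf P\big(e\text{ is the }(n+1)\text{st edge of }\omega_x\big)\le\frac{Q(e)}\epsilon . \tag{5}$$

**Proof.** Put $\rho=1-\lambda_*(b)\le1$, and let $P_D$ be the restriction of the matrix $P$ to $D^c$. It is self-adjoint on $L^2(D^c,\pi)$ and has non-negative entries, so the hypothesis gives $\|P_D\|\le\rho-2\epsilon$. Since $\pi$ is a finite measure, there is $F\in L^2(D^c,\pi)$ with $F\ge1$ and with every set $\{F\le n\}$ finite. Set

$$V=\sum_{n\ge0}(\rho-\epsilon)^{-n}P_D^{\,n}F\quad\text{on }D^c,\qquad V=0\quad\text{on }D .$$

The series converges in $L^2$. On $D^c$ we have $V\ge F$ and $PV\le(\rho-\epsilon)V$. Hence

$$\epsilon\,\pi(u)\le\sum_v\pi(u)P(u,v)\Big(\rho-\frac{V(v)}{V(u)}\Big),\qquad u\notin D. \tag{6}$$

Let $\psi(u,v)=(\rho-V(v)/V(u))_+$ for $u\notin D$, and $\psi(u,v)=0$ for $u\in D$. Thus $0\le\psi\le1$, and $\psi(u,v)>0$ implies $V(v)<V(u)$. The positive terms in (6) add up to

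$$T(u)=\sum_vQ(u,v)\,\psi(u,v).$$

Consider next a state $v$ with $\psi=\psi(v,u)>0$, and write $r=V(u)/V(v)=\rho-\psi$. Its term in (6) is $-Q(v,u)(1/r-\rho)$. Since $1/r+br\ge2\sqrt b=(1+b)\rho$, we have $1/r-\rho\ge b\psi$. Since $\rho\le1$, we also have $1/r-\rho\ge(1-\psi)^{-1}-1\ge\psi+\psi^2$. All remaining terms in (6) are non-positive. Therefore

$$T(u)\ge\epsilon\,\pi(u)+\sum_vQ(v,u)\max\big(b\,\psi(v,u),\ \psi(v,u)+\psi(v,u)^2\big),\qquad u\notin D. \tag{7}$$

Let $\omega_x$ start at $x$ and move with probabilities $q(u,v)=Q(u,v)\psi(u,v)/T(u)$ until it reaches $D$. (It is empty if $x\in D$.) It stays in the finite set $\{V\le V(x)\}$, and $V$ decreases at each step, so it does reach $D$.

By (7), $T(u)\ge\epsilon\pi(u)+b\sum_{v\notin D}T(v)q(v,u)$. Iterating gives

$$T(u)\ge\epsilon\sum_{n\ge0}b^n\sum_{x\notin D}\pi(x)\,q^n(x,u).$$

Multiplying by $q(u,v)$, and using $T(u)q(u,v)\le Q(u,v)$, proves (5).

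For (4), let $\phi(u)=\mathbf E\,\ell(\omega_u)^2$, which is finite and vanishes on $D$. Condition on the first step, and use Minkowski's inequality and then $2\psi\ell\sqrt\phi\le\ell^2+\psi^2\phi$. This gives

$$\begin{aligned}
T(u)\phi(u)&\le\sum_vQ(u,v)\,\psi(u,v)\Big(\ell(u,v)+\sqrt{\phi(v)}\Big)^2\\
&\le\sum_vQ(u,v)\Big(2\ell(u,v)^2+\big(\psi(u,v)+\psi(u,v)^2\big)\phi(v)\Big).
\end{aligned}$$

Sum over $u$ in the finite set $S=\{0<V\le n\}$. Only states $v\in S$ contribute to the terms involving $\phi(v)$, so (7) gives

$$\sum_{u\in S}T(u)\phi(u)\le2\|\ell\|^2+\sum_{v\in S}\big(T(v)-\epsilon\pi(v)\big)\phi(v).$$

Cancelling, and letting $n\to\infty$, proves (4). ∎

**Remarks.**

1. Both hypotheses of Proposition 3 are necessary. A non-random collection satisfies them with $A=R=\Lambda$, as we see by taking $\ell=1/Q$ on $\gamma_{xy}$ and $\ell=0$ elsewhere in (3). So the best $\Lambda$ for single paths is within a factor of 4 of the best $\max(A,R)$ for finitely-valued random paths.

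2. Whenever $\lambda>0$, inequality (1) lets us apply Lemma 5 with $D=\{o\}$, $b=1$, and $\epsilon=\pi(o)/2\tau$. Joining the resulting paths at $o$ gives *random* paths which satisfy the first hypothesis of Proposition 3 with $A=16\tau/\pi(o)$. The obstructions found below therefore come from the restriction to single paths.

## 4. A threshold for the existence of paths.

Let $B(x,r)$ be the set of states which can be reached from $x$ in at most $r$ steps. The (uniform) *growth rate* of the chain is

$$b=\limsup_{r\to\infty}\Big(\sup_x|B(x,r)|\Big)^{1/r}.$$

It depends only on the transition graph, and it is finite exactly when the degrees are bounded.

**Theorem 6.** *Let $0\le a<1$.*

*(a) Let $P$ be an irreducible reversible chain on a countably infinite state space, with growth rate $b<\infty$, and with $P(x,x)\ge a$ for all $x$. If*

$$\lambda>(1-a)\,\frac{(\sqrt b-1)^2}{b+1},$$

*then there is an unfolding collection of paths with $\eta\le\Lambda<\infty$.*

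*(b) For every $b\in(1,\infty)$ there is an irreducible reversible chain with growth rate $b$, with $P(x,x)\ge a$ for all $x$, and with*

$$\lambda=(1-a)\,\frac{(\sqrt b-1)^2}{b+1},$$

*for which every collection of paths has $\eta=\Lambda=\infty$. Its non-zero transition probabilities are bounded away from zero.*

**Proof.** Replacing a chain $P'$ by $aI+(1-a)P'$ preserves the graph, and multiplies $\lambda$ and $Q$ by $1-a$. So we may take $a=0$. Part (b) is proved in Section 6.1.

For (a), choose $b'>b$ with $\lambda>\lambda_*(b')$. Then choose a finite connected set $D$, and $\epsilon>0$, with $\lambda\pi(D)\ge\lambda_*(b')+2\epsilon$. By (1), Lemma 5 applies with $D$, $b'$, and $\epsilon$.

The degrees are bounded and $b'>b$, so

$$W=\sup_x\sum_{\text{edges }(u,v)}(b')^{-\mathrm{dist}(x,u)}<\infty .$$

A path from $x$ must use at least $\mathrm{dist}(x,u)$ edges before it uses $e=(u,v)$. Keeping only one value of $x$ in (5), we get

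$$\pi(x)\,\mathbf P(e\in\omega_x)\le\epsilon^{-1}Q(e)\,(b')^{-\mathrm{dist}(x,u)} .$$

Dividing by $Q(e)$ and summing over $e$ gives $\pi(x)\,\mathbf E|\omega_x|_Q\le W/\epsilon$.

Now fix $o\in D$, and continue each $\omega_x$ from its endpoint to $o$ along a fixed path $\sigma$ inside $D$. Let $R_0$ be the sum of $Q(e)^{-1}$ over the edges inside $D$. Then $|\sigma|_Q\le R_0$ and $\ell(\sigma)^2\le R_0\|\ell\|^2$. By (4), the extended paths satisfy the hypotheses of Corollary 4 with $\mathcal X_n=\{V\le n\}$, $A=4/\epsilon+2R_0$, and $R=W/\epsilon+R_0$. ∎

Finite congestion implies positive conductance, and hence a positive gap (Lawler and Sokal, 1988). Since $\lambda_*(1)=0$, we obtain the following.

**Corollary 7.** *An irreducible reversible chain with growth rate $1$ has $\lambda>0$ if and only if it has an unfolding collection of paths with $\eta<\infty$.*

**Remark.** The function $\lambda_*$ also appears in Fujiwara's (1996) graph version of a theorem of Brooks (1981); see also Haeseler, Keller, and Wojciechowski (2013). There it bounds from above the bottom of the essential spectrum for simple random walk, whose invariant measure is infinite. In our setting $\pi$ is finite, and the gap can lie on either side of $\lambda_*(b)$.

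## 5. Chains on lattices.

For chains on $\mathbf Z^d$ we can make Corollary 7 quantitative. Write $|x|=\max_i|x_i|$.

**Theorem 8.** *(a) Let $P$ be an irreducible reversible chain on an infinite subset of $\mathbf Z^d$, with $\tau<\infty$, and with $P(x,y)=0$ whenever $|x-y|>L$. Then there is an unfolding collection of paths with*

$$\eta\le\Lambda\le C\,\tau^{1+d/2},$$

*where $C$ depends only on $d$ and $L$.*

*(b) Let $d\ge2$. There are nearest-neighbour Metropolis chains on $\mathbf Z^d$, with $P(x,x)\ge\frac12$ and with $\tau$ finite but arbitrarily large, for which every collection of paths has*

$$\Lambda\ge\eta\ge c\,\tau^{1+d/2},$$

*where $c>0$ depends only on $d$.*

By Proposition 2, the gap certified by (2) for these chains is $1/8\eta^2$. So for $d\ge2$, with the best paths, its worst-case order is exactly $\lambda^{d+2}$. With the best paths and the best weights, the worst-case order of $1/\Lambda$ is exactly $\lambda^{1+d/2}$.

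**Proof.** Part (b) is proved in Section 6.2. For (a), we route every state first to a finite set $G$ carrying half the probability, and from there to a most probable state $o$. Put $p=\pi(o)$. Constants $C$ depend only on $d$ and $L$.

*Step 1: the spread of $\pi$.* We use the standard argument that a spectral gap gives exponential tails (Gromov and Milman, 1983). Let $m_i$ be a median of the $i$th coordinate, and set $B_r=\{x\in\mathcal X:|x-m|\le Lr\}$. One step from $B_r$ leads into $B_{r+1}$. For $r\geq1$, the set $B_r$ contains at most $Cr^d$ states and edges.

Let $F$ be one of the $2d$ functions $(\pm(x_i-m_i))_+/L$. Put $\alpha=(8\tau)^{-1/2}$ and $f=(1+\alpha)^{\min(F,n)}-1$. On an edge with $f(u)>f(v)$ we have $f(u)-f(v)\le\alpha(f(v)+1)$. Also $f$ vanishes on a set of probability at least $\frac12$. So (1) gives

$$\pi(f^2)\le2\tau\alpha^2\,\pi\big((f+1)^2\big)\le\tfrac12\big(\pi(f^2)+1\big).$$

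Thus $\pi(f^2)\le1$ and $\pi((f+1)^2)\le4$. Letting $n\to\infty$ and using Markov's inequality,

$$\pi(B_r^c)\le8d\,(1+\alpha)^{-2r}.$$

In particular, some $B_r$ with $r\le C\sqrt\tau$ has probability at least $\frac12$, so that

$$1/p\le C\tau^{d/2}. \tag{8}$$

We can also fix an integer $r$ with

$$\sqrt\tau\le r\le C\sqrt\tau\,\log(2/p),\qquad\pi(B_r^c)\le p/100 .$$

*Step 2: paths from $G$ to $o$.* Apply Lemma 5 with $D=\{o\}$, $b=1$, and $\epsilon=p/2\tau$, and call the paths $\sigma_x$. They satisfy

$$\sum_x\pi(x)\,\mathbf E\,\ell(\sigma_x)^2\le\frac{4\tau}p\|\ell\|^2,\qquad\sum_x\pi(x)\,\mathbf P(e\in\sigma_x)\le\frac{2\tau}p\,Q(e). \tag{9}$$

Let $N=Cr^d$ bound the number of edges inside $B_{2r}$, and put $R_0=20\tau N/p$. Then

$$p^2R_0\le C\tau^{1+d/2}\,p\log^d(2/p)\le C\tau^{1+d/2}. \tag{10}$$

Let $X$ have distribution $\pi$. If $|\sigma_X|_Q>R_0$, then one of three events occurs.

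(i) $X\notin B_r$. This has probability at most $0.01$.

(ii) $X\in B_r$ and $\sigma_X$ leaves $B_{2r}$. Let $\ell$ be the indicator of the edges which start outside $B_r$. Then $\|\ell\|^2\le p/100$, and on this event $\ell(\sigma_X)\ge r$. By the first part of (9), the probability is at most $0.04\,\tau/r^2\le0.04$.

(iii) $\sigma_X$ stays in $B_{2r}$ and $|\sigma_X|_Q>R_0$. By the second part of (9), $\mathbf E\big[|\sigma_X|_Q;\ \sigma_X\text{ stays in }B_{2r}\big]\le2\tau N/p$. So the probability is at most $0.1$.

Hence $\mathbf P(|\sigma_X|_Q>R_0)\le\frac14$, and so the set

$$G=\big\{x:\ \mathbf P(|\sigma_x|_Q\le R_0)\ge\tfrac12\big\}$$

has $\pi(G)\ge\frac12$. It is finite, because $|\sigma_x|_Q\ge1/\pi(x)$ for $x\ne o$. For $z\in G$, let $\sigma'_z$ be $\sigma_z$ conditioned on $|\sigma_z|_Q\le R_0$. Then

$$|\sigma'_z|_Q\le R_0,\qquad\sum_{z\in G}\pi(z)\,\mathbf E\,\ell(\sigma'_z)^2\le\frac{8\tau}p\|\ell\|^2. \tag{11}$$

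*Step 3: paths to $G$.* To use (11), we need paths to $G$ whose endpoints have distribution bounded by a constant times $\pi$. We obtain them by adjoining a state $*$. Put $\hat\pi=\pi/2$ on $\mathcal X$ and $\hat\pi(*)=\frac12$. Put $\hat Q=Q/4$ on the old edges, and

$$\hat Q(z,*)=\hat Q(*,z)=\frac{\pi(z)}{4\tau},\qquad z\in G .$$

Since $\tau\ge1$, the total of $\hat Q$ out of each state is at most its $\hat\pi$-probability. Adding holding probabilities therefore gives an irreducible reversible chain. If $f(*)=0$, its Dirichlet form is

$$\hat{\mathcal E}(f)=\tfrac14\mathcal E(f)+\tfrac1{4\tau}\,\pi(f^2\mathbf 1_G).$$

Integrating $\pi(f)^2\le2f^2+2(f-\pi(f))^2$ over $G$ gives $\pi(f)^2\le4\pi(f^2\mathbf 1_G)+4\mathrm{Var}_\pi(f)$. Therefore

$$\hat\pi(f^2)=\tfrac12\pi(f^2)\le\tfrac12\big(5\,\mathrm{Var}_\pi(f)+4\,\pi(f^2\mathbf 1_G)\big)\le10\,\tau\,\hat{\mathcal E}(f).$$

Take $b=1+1/(2\sqrt\tau)$ and $\epsilon=1/(32\tau)$. Since $\lambda_*(b)\le(b-1)^2/8=\epsilon$ and $3\epsilon\le1/(10\tau)$, Lemma 5 applies to the new chain with $D=\{*\}$. Let $\hat V$ be the function it provides. The path from $x\in\mathcal X$ ends with an edge $(Z_x,*)$, where $Z_x\in G$. Deleting that edge leaves a path $\omega'_x$ of the original chain, from $x$ to $Z_x$.

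Applying (5) to the edge $(z,*)$, and (4) to functions vanishing on the new edges, we get

$$\sum_x\pi(x)\,\mathbf P(Z_x=z)\le16\,\pi(z),\qquad\sum_x\pi(x)\,\mathbf E\,\ell(\omega'_x)^2\le32\,\tau\|\ell\|^2. \tag{12}$$

Applying (5) to an old edge $e=(u,v)$ gives $\pi(x)\mathbf P(e\in\omega'_x)\le16\,\tau\,Q(e)\,b^{-|x-u|/L}$. Hence

$$\pi(x)\,\mathbf E|\omega'_x|_Q\le C\tau\sum_{u\in\mathbf Z^d}b^{-|u|/L}\le C\tau^{1+d/2}. \tag{13}$$

*Step 4: selection.* Let $\omega_x$ be $\omega'_x$ followed by $\sigma'_{Z_x}$, with the paths $\sigma'_z$ independent of $\omega'_x$. By (11) and (12),

$$\sum_x\pi(x)\,\mathbf E\,\ell(\omega_x)^2\le\Big(64\,\tau+\frac{256\,\tau}p\Big)\|\ell\|^2 .$$

By (10), (11), and (13), for all $x$ and $y$,

$$\pi(x)\pi(y)\,\mathbf E|\omega_x|_Q\le C\tau^{1+d/2}+p^2R_0\le C\tau^{1+d/2}.$$

All possible values of the paths $\sigma'_z$, $z\in G$, lie in one finite set. So for all large $n$, the set $\mathcal X_n=\{x\in\mathcal X:\hat V(x)\le n\}$ contains $\omega_x$ whenever it contains $x$. Corollary 4 now gives an unfolding collection with $\Lambda\le C\tau/p+C\tau^{1+d/2}$, and (8) completes the proof. ∎

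## 6. Examples.

Both examples develop the idea behind Sinclair's (1992) bipartite graph: many light edges in parallel can carry the chain between two heavy states, but a single path must pick one of them. The task is to fit in as many light edges as the growth of the graph allows, without reducing the gap.

### 6.1. A birth-death chain with split levels.

Here we prove Theorem 6(b), with $a=0$. Fix $b>1$. For $k\ge0$, let $t_k$ be the distance from $k$ to the nearest perfect square, and put

$$m_k=\big\lfloor\log_2\big((1+t_k)\,b^{t_k}\big)\big\rfloor,\qquad N_k=2^{m_k}.$$

Level $k$ of the state space is a copy of the set of binary strings of length $m_k$. Two states are neighbours if their levels differ by one, and one string is a prefix of the other (or they are equal). Level $j^2$ consists of a single state $x_j$, and we write $o=x_0$.

The chain moves down a level with probability $b/(1+b)$, and up a level with probability $1/(1+b)$. In each case it chooses uniformly among the neighbours on that level. At $o$ it holds instead of moving down.

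Give each state on level $k$ probability $(1-b^{-1})b^{-k}/N_k$. An edge between levels $k$ and $k+1$ then has, in either direction,

$$Q(e)=\frac{(1-b^{-1})\,b^{-k}}{(1+b)\max(N_k,N_{k+1})}.$$

So the chain is reversible, and it is clearly irreducible.

*The growth rate.* Let $M=1+\log_2((1+r)b^r)$. If $|k-k'|\le r$, then $|t_k-t_{k'}|\le r$, and so $|m_k-m_{k'}|\le M$. Along a walk of at most $r$ steps which ends on level $k$, every string therefore has length at least $m_k-M$. So the starting state determines all but at most $M$ digits of the final string. Hence

$$|B(x,r)|\le(2r+1)\,2^M=2(2r+1)(1+r)\,b^r .$$

In the other direction, if $j>r$ then $B(x_j,r)$ contains all of level $j^2-r$, which has at least $b^r/2$ states. The growth rate is thus $b$. In particular the degrees are bounded, and the non-zero transition probabilities are bounded away from zero.

*The congestion.* Take any collection of paths, and let $j\ge2$. The path from $x_j$ to $o$ visits a state $v$ on level $k=j^2-j+1$. There $t_k=j-1$, so $N_k\ge jb^{j-1}/2$. The edge $e$ by which the path leaves $v$ has

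$$Q(e)\le\pi(v)=\pi(x_j)\,b^{j-1}/N_k\le2\pi(x_j)/j .$$

Thus $\eta\ge\pi(o)j/2$ for every $j$, and $\eta=\Lambda=\infty$.

*The gap.* Let $U=b^{k/2}$ on level $k$. Away from $o$ we have $PU=\rho U$, where $\rho=2\sqrt b/(1+b)$. If $f(o)=0$, then the inequality

$$2f(u)f(v)\le f(u)^2\,\frac{U(v)}{U(u)}+f(v)^2\,\frac{U(u)}{U(v)}$$

and reversibility give $\pi(f\,Pf)\le\rho\,\pi(f^2)$. Hence $\mathcal E(f)\ge(1-\rho)\mathrm{Var}_\pi(f)$. Adding a constant to $f$ changes neither side, so $\lambda\ge\lambda_*(b)$. Strict inequality would contradict Theorem 6(a), so $\lambda=\lambda_*(b)$. ∎

### 6.2. A Metropolis chain on two interlocking combs.

Here we prove Theorem 8(b). Let $d\ge2$, and let $n\ge6$ with $n\equiv2\pmod4$. Constants $c$ and $C$ depend only on $d$. Put $o=(0,\dots,0)$ and $o'=(n,\dots,n)$, and define

$$S=\big\{x\in\{0,\dots,n\}^d:\ x_d=0,\ \text{ or }\ (x_1\equiv0\ (\mathrm{mod}\ 4)\text{ and }x_d\le n-2)\big\},\qquad S'=o'-S .$$

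Thus $S$ is the floor of a cube, with teeth rising where $x_1\equiv0\pmod 4$. The set $S'$ is the ceiling, with teeth descending to height 2 where $x_1\equiv2\pmod 4$. The two sets are disjoint, and no lattice edge joins them.

Let $j(x)$ be the index of the last non-zero coordinate of $x$, with $j(o)=0$. Set

$$h(x)=h(o'-x)=n^{-j(x)}\quad(x\in S),\qquad h(x)=n^{-d-2}(8d)^{-\mathrm{dist}(x,\,S\cup S')}\quad(x\notin S\cup S'),$$

where $\mathrm{dist}$ is nearest-neighbour distance. At most $(n+1)^j$ points of $S$ have $j(x)=j$, and the total of $h$ outside $S\cup S'$ is at most $Cn^{-2}$. So $Z=\sum_xh(x)$ satisfies $2\le Z\le C$.

Let $P$ be the Metropolis chain for $\pi=h/Z$ which proposes each of the $2d$ neighbours with probability $1/4d$, and otherwise holds. Then $P(x,x)\ge\frac12$, and

$$Q(u,v)=\frac{\min(h(u),h(v))}{4dZ}.$$

*The congestion.* Every edge leaving $S$ ends outside $S\cup S'$, and so has $Q(e)\le n^{-d-2}$. Any path from $o$ to $o'$ uses such an edge, and $\pi(o)\pi(o')=Z^{-2}\ge c$. Hence every collection of paths has

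$$\eta\ge c\,n^{d+2}. \tag{14}$$

There are at most $Cn^d$ edges leaving $S$, so testing with $\mathbf 1_S$ also gives $\tau\ge cn^2$.

*The relaxation time.* It remains to show that $\tau\le Cn^2$. Let $f$ be bounded, with $f(o)=0$. We bound $\pi(f^2)$ in three stages.

First we treat the combs. Join $x\in S$ to $o$ by repeatedly decreasing its last non-zero coordinate by one. This route stays in $S$, and has at most $dn$ edges. The edge by which it leaves a point $u$ with $j(u)=j$ has $Q(e)\ge cn^{-j}$.

Any $x$ whose route uses this edge agrees with $u$ in the first $j-1$ coordinates, and has $j(x)=k$ for some $k\geq j$. For each $k$ there are at most $(n+1)^{k-j+1}$ such points, so their total probability is at most $Cn^{1-j}\le Cn\,Q(e)$. By Cauchy-Schwarz along the routes, and by symmetry,

$$\sum_{x\in S}\pi(x)f(x)^2+\sum_{x\in S'}\pi(x)\big(f(x)-f(o')\big)^2\le Cn^2\,\mathcal E(f). \tag{15}$$

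Next we cross from one comb to the other. Let $H$ be the set of $x\in S$ with $2\le x_d\le n-2$, so that $|H|\ge cn^d$. For $x\in H$, let $x'$ and $x''$ be obtained by increasing $x_1$ by one and by two. Then $x''\in S'$, and $\pi(x)=\pi(x'')=n^{-d}/Z$. The edges $(x,x')$ and $(x',x'')$ have $Q\ge cn^{-d-2}$, and they are distinct for distinct $x$. We have

$$\tfrac14f(o')^2\le f(x)^2+\big(f(x)-f(x')\big)^2+\big(f(x')-f(x'')\big)^2+\big(f(x'')-f(o')\big)^2 .$$

Average this over $x\in H$. The two outer terms contribute at most $Cn^2\mathcal E(f)$, by (15). The two middle terms contribute at most $Cn^{-d}\,n^{d+2}\,\mathcal E(f)$. So $f(o')^2\le Cn^2\mathcal E(f)$, and (15) gives

$$\sum_{x\in S\cup S'}\pi(x)f(x)^2\le Cn^2\,\mathcal E(f). \tag{16}$$

Finally, each $x\notin S\cup S'$ has a neighbour $\bar x$ which is closer to $S\cup S'$. It satisfies $\pi(\bar x)\ge8d\,\pi(x)$ and $Q(x,\bar x)=\pi(x)/4d$. Each point occurs as $\bar x$ at most $2d$ times. Hence

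$$\sum_{x\notin S\cup S'}\pi(x)f(x)^2\le2\sum_{x\notin S\cup S'}\pi(x)\Big(\big(f(x)-f(\bar x)\big)^2+f(\bar x)^2\Big)\le C\,\mathcal E(f)+\tfrac12\,\pi(f^2).$$

Adding (16) gives $\mathrm{Var}_\pi(f)\le\pi(f^2)\le Cn^2\mathcal E(f)$. Thus $cn^2\le\tau\le Cn^2$, and (14) becomes $\eta\ge c\,\tau^{1+d/2}$. ∎

**Remark.** A bounded amount of randomness does not remove either obstruction. Suppose each $\gamma_{xy}$ is random with at most $s$ possible values, and define $\eta$ using expected loads. One of the values has probability at least $1/s$, and the arguments above apply to it. So $\eta$ is still infinite in Section 6.1, and $\eta\ge c\,\tau^{1+d/2}/s$ in Section 6.2. In the latter example $\pi(o)\ge c$, so unrestricted random paths achieve congestion $O(\tau)$ by Remark 2 of Section 3. Doing so requires at least a constant times $\tau^{d/2}$ different paths between $o$ and $o'$.
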